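# Convergence of Rank-One Hard Thresholding Is Undecidable at the Critical Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative hard thresholding (IHT) is a standard method for fitting sparse vectors and low-rank matrices. Damadi and Shen extended its analysis for vectors to the critical stepsize $1/L_s$, where $L_s$ is the restricted smoothness constant. Assuming bounded sublevel sets, they obtain convergence at this stepsize when the fixed points have distinct objective values. At smaller stepsizes, isolated fixed points suffice. Both statements remain true for matrices. We show that for matrices the gap between them cannot be closed, even for least squares.

We construct one rank-one least squares problem, with rational coefficients and finitely many fixed points, for which it is undecidable whether IHT with stepsize $1/L_1$ converges from a given rational point in exact arithmetic. Each input of a program corresponds to an open set of initial points. If the program halts, IHT converges to the global minimizer. Otherwise it jumps forever between neighborhoods of two suboptimal points, although the objective never increases and every projection is unique.

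The restricted isometry constant can be arbitrarily small. With noiseless data it can be arbitrarily close to $1/2$. This is best possible, since below $1/2$ noiseless recovery always succeeds.

## 1 Introduction

Many estimation problems ask for a sparse vector or a low-rank matrix that fits given measurements. The IHT algorithm treats both by following each gradient step with a truncation (Blumensath & Davies, 2008; Jain et al., 2010). We consider

$$
(\mathrm P):\qquad \min f(X)\quad\text{s.t.}\quad X\in C_s, \tag{1}
$$

where $C_s$ is the set of real matrices of a fixed size with rank at most $s$. Our main case is least squares, $f(X)=\frac12\|\mathcal A(X)-b\|^2$ with $\mathcal A$ linear. In the *vector problem*, $C_s$ is instead the set of $s$-sparse vectors. In both cases $H_s$ denotes projection onto $C_s$.

> **Algorithm 1 (IHT).** Given $X^0\in C_s$ and $\gamma>0$, choose $X^{k+1}\in H_s\big(X^k-\gamma\nabla f(X^k)\big)$ for $k=0,1,\dots$

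For the vector problem, Damadi & Shen (2022, Corollary 5) prove convergence under either of two assumptions on the fixed points of IHT, which they call *HT-stable* points.

- **A.1:** Distinct HT-stable points have distinct objective values. This covers $\gamma\le 1/L_s$.
- **A.2:** Every HT-stable point is isolated. This covers only $\gamma<1/L_s$.

Ties in the projection are an obvious obstacle at $\gamma=1/L_s$. For $f(x)=\frac12\|x-(1,1)\|^2$ and $s=1$, IHT may alternate between $(1,0)$ and $(0,1)$. For vector least squares with restricted strong convexity, ties are the only obstacle (Proposition 1). One might expect the same of the low-rank problem, which Damadi and Shen mention as the counterpart of theirs. This suggests three questions about the stepsize $1/L_s$.

- **(Q1)** For low-rank least squares, does A.2 imply convergence when no tie occurs?
- **(Q2)** Can A.1 be replaced by a checkable condition on the problem and the initial point that is necessary and sufficient for convergence?
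- **(Q3)** How do the answers depend on conditioning?

### Summary of Contributions

- We construct rank-one least squares problems with finitely many HT-stable points on which IHT with $\gamma=1/L_1$ fails to converge. The failure occurs on an open set of initial points and involves no ties. Every smaller stepsize gives convergence on the same problems.
- We show that these problems can run arbitrary programs in exact arithmetic. For one fixed problem, convergence from a given rational initial point is undecidable. Even when IHT converges to the minimizer, the time needed to approach it has no computable bound.
- We determine the conditioning needed. With noisy data, the restricted isometry constant can be arbitrarily small. With noiseless data the threshold is $1/2$: recovery always succeeds below it and can be undecidable immediately above it.

Theorem 3 and its corollaries answer (Q1) and (Q2) negatively. Together with Theorem 2, they answer (Q3).

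## 2 Related work

The stepsize in (Q1) is the original one for matrices. Jain et al. (2010) analyze Algorithm 1 under the name singular value projection, with $\gamma=1/(1+\delta_{2s})$, and prove noiseless recovery when $\delta_{2s}<1/3$. Beck & Eldar (2013) study the fixed points of vector IHT as $L$-stationary points. Attouch et al. (2013) prove convergence of bounded sequences for semialgebraic problems with an $L$-Lipschitz gradient and $\gamma<1/L$. Their argument needs a decrease proportional to $\|X^{k+1}-X^k\|^2$, which is lost at the critical stepsize. Damadi & Shen (2022) reach that stepsize for vectors under A.1.

Regarding (Q2), Moore (1990) shows that simple dynamical systems can simulate Turing machines. Chatziafratis et al. (2018) encode polynomial-space computation in online gradient descent, where the loss changes between steps. Welper (2020) designs losses on which gradient descent traces a Turing machine, and Andrade et al. (2022) prove Turing completeness of replicator dynamics. Our objective is a fixed strongly convex quadratic, and the only nonlinear operation is the truncated singular value decomposition. We know of no earlier undecidability result for this iteration. The programs we simulate are those of Conway (1987).

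Regarding (Q3), R. Y. Zhang et al. (2018) give a spurious local minimum for rank-one recovery with restricted isometry constant $1/2$. McRae & Zhang (2026) give sharp landscape thresholds for general ranks, using rank-one perturbations of the identity as counterexamples. The leading term of our objective has that form. T. Zhang (2024) proves global convergence of projected gradient descent with suitable stepsizes when the restricted condition number is below $3$. The threshold in Theorem 2 is therefore known, and we include a short proof for the critical stepsize.

**Table 1: Convergence results for IHT with a constant stepsize.**

| Paper | Variable | Main assumptions | Stepsize | Conclusion |
|---|---|---|---|---|
| Jain et al. (2010) | matrix | noiseless, $\delta_{2s}<1/3$ | $1/L_s$ | recovery |
| Attouch et al. (2013) | both | semialgebraic, bounded iterates | $<1/L$ | convergence |
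| Damadi & Shen (2022) | vector | A.1, bounded sublevel sets | $\le 1/L_s$ | convergence |
| Damadi & Shen (2022) | vector | A.2, bounded sublevel sets | $<1/L_s$ | convergence |
| This paper | rank one | one problem with A.2, $\delta_2$ arbitrarily small | $1/L_1$ | convergence undecidable |
| This paper | rank one | one noiseless problem with A.2, $\delta_2$ arbitrarily near $1/2$ | $1/L_1$ | recovery undecidable |

## 3 Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $E_{ii}=e_ie_i^\top$.

**Definition 1 (Restricted constants).** A differentiable $f$ is *$L_s$-restricted strongly smooth* (RSS) if
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac{L_s}2\|Y-X\|^2\qquad\forall X,Y\in C_s .$$
It is *$\beta_s$-restricted strongly convex* (RSC) if the reverse inequality holds with $\beta_s>0$ in place of $L_s$.

For least squares we always use the best constants. They are the extreme values of $\|\mathcal A(D)\|^2/\|D\|^2$ over nonzero $D\in C_{2s}$. We set
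$$\delta_{2s}=\frac{L_s-\beta_s}{L_s+\beta_s}.$$
Rescaling $f$ does not change IHT with $\gamma=1/L_s$. After a suitable rescaling, $\delta_{2s}$ is the usual restricted isometry constant and $L_s=1+\delta_{2s}$. The problem is *noiseless* if $b=\mathcal A(X^*)$ for some $X^*\in C_s$.

**Definition 2 (HT operator and HT-stable points).** $H_s(Z)$ is the set of points of $C_s$ nearest to $Z$. An IHT step has a *tie* if this set has more than one element. A point $X$ is *HT-stable* if $X\in H_s(X-\gamma\nabla f(X))$.

By the Eckart–Young theorem, $H_s(Z)$ consists of the truncated singular value decompositions of $Z$. If $Z$ is block diagonal and one block has strictly the largest operator norm, then $H_1$ truncates that block and erases the others. We say that this block is *selected*.

**Definition 3 (Program).** A FRACTRAN *program* is a nonempty list $a_1,\dots,a_m$ of positive rationals. It repeatedly replaces a positive integer $N$ by $a_jN$, for the least $j$ that makes this an integer. It *halts* when no such $j$ exists.

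We use the following theorem of Conway (1987): there is a program for which the set of halting inputs is undecidable.

## 4 Results

We first give the positive results and then show their limits. All proofs are in the Appendix.

### 4.1 Descent and convergence properties

The convergence theorem of Damadi and Shen carries over to matrices. The proof is the standard envelope argument, as in Themelis et al. (2018).

**Theorem 1.** *Let $f$ be $C^1$ and $L_s$-RSS, with bounded sublevel sets in $C_s$, and let $0<\gamma\le1/L_s$. Along every IHT sequence, $f$ is nonincreasing and every accumulation point is HT-stable. The sequence converges under A.1. If $\gamma<1/L_s$, it also converges under A.2.*

For well-conditioned noiseless problems, $X^*$ is the only HT-stable point.

**Theorem 2.** *For noiseless least squares with $\delta_{2s}<1/2$ and $\gamma=1/L_s$, every IHT sequence converges to $X^*$.*

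The next elementary observation shows why a least squares counterexample without ties needs matrices.

**Proposition 1.** *In the vector problem, let $f$ be an RSC least squares objective and let $\gamma=1/L_s$. Every IHT sequence without ties converges.*

### 4.2 Undecidability at the critical stepsize

The following is our main result.

**Theorem 3.** *Fix a program and $\delta>0$. There is a strongly convex least squares objective $f$ with rational coefficients for which the following hold with $s=1$ and $\gamma=1/L_1$.*

*a) Problem (1) has a unique global minimizer $X^*$ and finitely many HT-stable points.*

*b) From each input $N$ one can compute a rational matrix $X_N\in C_1$ that has a neighborhood $\mathcal U_N$ in $C_1$ with these properties.*

- *If the program halts on $N$, every IHT sequence starting in $\mathcal U_N$ converges to $X^*$.*
- *Otherwise, every IHT sequence starting in $\mathcal U_N$ has no ties, has exactly two accumulation points, and stays at distance greater than $1$ from $X^*$.*

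*c) One can arrange either that $\delta_2<\delta$, or that the problem is noiseless and $\delta_2<\frac12+\delta$.*

Thus A.2 does not suffice at the critical stepsize, and this is the only stepsize in $(0,1/L_1]$ at which these examples fail.

**Corollary 1.** *For the objectives of Theorem 3, every IHT sequence with $0<\gamma<1/L_1$ converges.*

Applying Theorem 3 to Conway's program answers (Q2).

**Corollary 2.** *For every $\delta>0$ and either alternative in part c), there is one such objective for which, with $\gamma=1/L_1$:*

*a) No algorithm decides, given a rational $X^0\in C_1$, whether IHT converges, or whether it converges to $X^*$. This holds for every way of resolving ties.*

*b) No computable function of $X^0$ bounds the number of iterations needed to come within distance $1$ of $X^*$, even among rational initial points from which every IHT sequence converges to $X^*$.*

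**Remark 1.** These statements concern exact arithmetic and the restricted constant $L_1$. The unrestricted Lipschitz constant of $\nabla f$ is slightly larger. The initial points are specially chosen, and we make no claim about $X^0=0$.

### 4.3 Ingredients of the construction

We first turn a program into a walk with two modes. Multiplying the fractions by powers of a prime that occurs in none of them does not affect halting. We may therefore assume $1<a_1<\dots<a_m$. Put $a_0=1$ and fix an integer $K\ge8a_m$.

A *configuration* $(i,n)$ consists of a mode $i\in\{1,2\}$ and positive integers $n=(n_1,n_2)$. It is *switching* in two cases:

- $i=1$ and $Kn_1=a_jn_2$ for some $j\ge1$;
- $i=2$ and $Kn_1=n_2$.

At a switching configuration the walk changes its mode and keeps $n$. Otherwise it increases $n_i$ by one. On input $N$ it starts in mode 1 at $n=(N,KN)$.

**Lemma 1.** *a) If the program does not halt on $N$, the walk switches infinitely often. If it halts, the walk eventually stays in mode 1. Whenever $n_2<8n_1$, the walk is in mode 1 and never switches again.*

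*b) There are positive rationals $g_{il}$ and integers $c_{il}$, for $i=1,2$ and $1\le l\le d=3^{m+1}$, with the following property. At every configuration, the vector with entries $\xi_l=g_{1l}^{n_1}g_{2l}^{n_2}$ satisfies $\|\xi\|\ge1$ and*
$$
\sum_{l=1}^d c_{il}\xi_l^2\ \begin{cases}\le-\|\xi\|^2&\text{if }(i,n)\text{ is switching},\\ \ge\|\xi\|^2&\text{otherwise.}\end{cases}
$$

In mode $i$, the IHT iterate will be close to $E_{ii}$. The small entries of its singular vector store $\xi$, up to scale. The two leading singular values of the gradient step are nearly equal, and the quadratic form in Lemma 1 decides which is larger.

This mechanism needs terms $D_{ii}D_{jj}$ in the Hessian. They increase the unrestricted smoothness constant. The next inequality lets us add them without increasing $L_1$.

**Lemma 2.** *Let $D$ be a singular $3\times3$ matrix. For $i=1,2$,*
$$
2|D_{ii}D_{33}|\le (D_{11}+D_{22})^2+\|D\|^2-D_{11}^2-D_{22}^2 .
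$$

## 5 Example

The program $(3/2)$ on input $4$ runs $4\to6\to9$ and halts. With $K=12$, the walk starts at $(4,48)$ and switches at
$$(6,48),\quad(6,72),\quad(9,72),\quad(9,108).$$
Another switch would require $n_1=13.5$. Accordingly, IHT jumps four times between neighborhoods of $E_{11}$ and $E_{22}$. It then remains near $E_{11}$ for finitely many steps and leaves for $X^*$.

The program $(2)$ never halts. Here $d=9$, and the construction uses $24\times34$ matrices. The times between jumps grow geometrically, so the pattern of visits to the two neighborhoods is not eventually periodic.

## 6 Conclusion

At the critical stepsize, distinct objective values at HT-stable points still guarantee convergence of low-rank IHT. Isolated HT-stable points and unique projections do not, and no decidable condition characterizes convergence. This already happens for rank-one least squares with an arbitrarily small restricted isometry constant. For noiseless problems the transition occurs at $1/2$. We leave open the case $\delta_2=1/2$, the initialization $X^0=0$, and the stepsize given by the unrestricted Lipschitz constant.

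## Appendix A: Proofs for Section 4.1

**Proof of Theorem 1.** For $X\in C_s$, put $Z=X-\gamma\nabla f(X)$ and
$$\operatorname{gap}(X)=\|X-Z\|^2-\operatorname{dist}(Z,C_s)^2.$$
This function is continuous and nonnegative, and it vanishes exactly at HT-stable points. For $Y\in H_s(Z)$, completing the square in the RSS inequality gives
$$
2\gamma\,\big(f(X)-f(Y)\big)\ge \operatorname{gap}(X)+(1-\gamma L_s)\|Y-X\|^2 .
$$
Hence the sequence is bounded, $f(X^k)$ decreases to a limit, and $\operatorname{gap}(X^k)\to0$. All accumulation points are therefore HT-stable and have the same value. Under A.1 there is only one.

If $\gamma<1/L_s$, then $\|X^{k+1}-X^k\|\to0$, so the set of accumulation points is connected. Under A.2 it is a single point. The same proof applies to vectors. ∎

**Proof of Theorem 2.** Rescale so that $L_s=\gamma=1$, and put $\kappa=1/\beta_s<3$. Let $X$ be HT-stable and $D=X-X^*$. Let $\Pi$ project orthogonally onto the sum of the column spaces of $X$ and $X^*$, and put $G=\Pi\nabla f(X)$.

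Every matrix in the subspace $\{Y:\Pi Y=Y\}$ has rank at most $2s$. The compression $Q$ of $\mathcal A^*\mathcal A$ to this subspace thus has spectrum in $[1/\kappa,1]$, and $G=QD$.

Since $X$ is a truncated singular value decomposition of $X-\nabla f(X)$, we have
$$X^\top G=0,\qquad XG^\top=0,\qquad \|G\|_{\rm op}\le\sigma_s(X).$$
For $t>0$, the nonzero singular values of $X-tG$ are those of $X$ together with those of $tG$. So $\operatorname{dist}(X-tG,C_s)$ is nondecreasing in $t$ and equals $\|G\|$ at $t=1$. Taking $t=(1+\kappa)/2$ gives
$$
\|G\|\le\|X-tG-X^*\|=\|(Q^{-1}-tI)G\|\le\tfrac{\kappa-1}2\|G\|.
$$
Thus $G=0$ and $X=X^*$. Theorem 1 completes the proof. ∎

**Proof of Proposition 1.** Write $z(x)=x-\gamma\nabla f(x)=z(0)+Mx$. By RSC, each support carries at most one HT-stable point. A nonconvergent IHT sequence therefore has a subsequence along which $x^k\to\bar x$ and $x^{k+1}\to\bar y\ne\bar x$.

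Both limits belong to $H_s(z(\bar x))$. Their supports $S\ne T$ have size $s$, and the entries of $z(\bar x)$ on $S\triangle T$ have a common nonzero modulus. Put $v=\bar x-\bar y$. The equality $f(\bar x)=f(\bar y)$ gives $v^\top Mv=0$. By RSS, $M$ is positive semidefinite on the coordinates $S\cup T$, so $Mv$ vanishes there.

Late in the subsequence, $x^k$ has support $S$ and $x^{k+1}$ has support $T$. Then $\langle v,z(x^k)\rangle=\langle v,z(\bar x)\rangle=0$, which says
$$\sum_{j\in S\setminus T}|z_j(x^k)|=\sum_{j\in T\setminus S}|z_j(x^k)|.$$
The sums have equally many terms, and every term on the right is at least every term on the left. All terms are therefore equal, so the step has a tie. ∎

## Appendix B: Proofs for Section 4.3

**Proof of Lemma 1.** a) From mode 1 at $(N,KN)$, the counter $n_1$ increases to the least integer of the form $a_jN$ with $j\ge1$. Since the fractions increase, this is the next value $N'$ of the program. The walk switches, increases $n_2$ to $KN'$, and switches back. Throughout this round, $n_2\ge KN\ge 8a_mN\ge8n_1$. If no $a_jN$ is an integer, the walk stays in mode 1 forever.

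b) For $0\le j\le m$, let $\ell_j(n)$ be $Kn_1-a_jn_2$ multiplied by the denominator of $a_j$. These linear forms have integer coefficients, and at most one vanishes at any configuration. Index the entries of $\xi$ by $(l_0,\dots,l_m)\in\{-1,0,1\}^{m+1}$ and set
$$\xi_l=2^{\sum_j l_j\ell_j(n)}.$$
This has the required form, and
$$\|\xi\|^2=\prod_{j=0}^mS_j,\qquad S_j=4^{\ell_j(n)}+1+4^{-\ell_j(n)}.$$
The ratio $(S_j-4)/S_j$ equals $-1/3$ if $\ell_j(n)=0$. Otherwise it is at least $5/21>1/5$. Define the coefficients by expanding
$$
\sum_lc_{1l}\xi_l^2=5^mS_0\prod_{j\ge1}(S_j-4),\qquad \sum_lc_{2l}\xi_l^2=5(S_0-4)\prod_{j\ge1}S_j .
$$
Each product has modulus at least $\|\xi\|^2$ and is negative exactly at the switching configurations of its mode. ∎

**Proof of Lemma 2.** Write $D=\begin{pmatrix}A&\phi\\ \psi^\top&D_{33}\end{pmatrix}$. If $A$ is invertible, then $D_{33}=\psi^\top A^{-1}\phi$. Hence, in all cases,
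$$\sigma_{\min}(A)|D_{33}|\le\|\phi\|\|\psi\|.$$
Let $F$ be the difference between $A$ and the multiple of $\operatorname{diag}(1,-1)$ with the same $(i,i)$ entry. Then
$$\|F\|^2=(D_{11}+D_{22})^2+D_{12}^2+D_{21}^2,\qquad |D_{ii}|\le\sigma_{\min}(A)+\|F\|.$$
Therefore
$$
2|D_{ii}D_{33}|\le2\|\phi\|\|\psi\|+2\|F\||D_{33}|\le\|\phi\|^2+\|\psi\|^2+\|F\|^2+D_{33}^2,
$$
which is the claim. ∎

## Appendix C: Proofs for Section 4.2

We prove Theorem 3 in eight steps. Steps 1–4 construct $f$ and establish parts a) and c). Steps 5–8 establish part b).

### Step 1: The objective

Fix rationals $\mu,\zeta$ with
$$0<\mu<\tfrac13,\qquad 0<\zeta\le\zeta_{\max}:=\frac{1-3\mu}{1-\mu}.$$
Then $\mu+\zeta<1$. Put
$$y^*=\frac{1+\mu}{1-\mu-\zeta}>1,\qquad \nu=1-\mu-\mu y^* .$$
If $\zeta=\zeta_{\max}$, then $y^*=(1-\mu)/\mu$ and $\nu=0$.

For a small rational $\epsilon>0$, set
$$\tau=\epsilon^6,\qquad\theta=\epsilon^7,\qquad\rho_{il}=\epsilon^4g_{il}\quad(1\le l\le d).$$
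We add an index $l=0$, which will detect halting. Choose a positive rational $\rho_{10}$ with $\mu<\rho_{10}^2<\mu+\epsilon^8$, and set
$$\rho_{20}=\epsilon^5,\qquad c_{10}=-1,\qquad c_{20}=0.$$
For $0\le l\le d$, let $P_{il}=\rho_{il}(1-\theta c_{il})$.

The symbols $O(\cdot)$ and $o(1)$ refer to $\epsilon\to0$ with the program, $\mu$ and $\zeta$ fixed. Constants in $O_\epsilon(\cdot)$ may also depend on $\epsilon$. No constant depends on the input or the iteration number. We first take $\epsilon$ small enough, and then a rational $r_0>0$ small enough.

Let $I_i=\{i\}\cup\{(i,l):0\le l\le d\}$ for $i=1,2$. Our matrices have rows and columns indexed by $I_1\cup I_2\cup\{3\}$, together with one extra row and $d+2$ extra columns. The extra row and columns meet in the *corner*. For such a matrix $D$, let $w\in\mathbb R^{d+2}$ be its corner, and write
$$
u_{il}=D_{i,(i,l)},\qquad v_{il}=D_{(i,l),i},\qquad h_{il}=D_{(i,l),(i,l)},
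$$
$$
\omega=D_{11}+D_{22}-D_{33},\qquad \Lambda D=\big(\omega,(u_{1l}+v_{1l})_{l=0}^d\big).
$$
Let $D^\circ$ be the submatrix on $I_1\cup I_2$ with $D_{11}$, $D_{22}$ and all $u_{il},v_{il}$ replaced by zero. Define
$$
\begin{aligned}
q(D)={}&\mu\omega^2+\zeta D_{33}^2+\sum_{i,l}P_{il}(u_{il}^2+v_{il}^2)+2\tau\sum_l(u_{1l}u_{2l}+v_{1l}v_{2l})+\tau\|D^\circ\|^2\\
&+2\theta\sum_{i,l}c_{il}D_{ii}h_{il}+2\theta\langle\Lambda D,w\rangle+2\theta\|w\|^2 .
\end{aligned}\tag{2}
$$
With $X^*=y^*E_{33}$, the objective is
$$
f(X)=\tfrac12\|X-X^*\|^2-\tfrac12q(X-X^*)-\nu(X_{11}+X_{22}). \tag{3}
$$

Write $q(D)=\langle D,MD\rangle$ with $M$ self-adjoint. Then
$$Z(X):=X-\nabla f(X)=B+MX,$$
where $B_{11}=B_{22}=1-\mu$, $B_{33}=1+\mu$, the corner of $B$ is $(\theta y^*,0,\dots,0)$, and all other entries vanish.

For every $X$, the matrix $Z(X)$ is block diagonal, with blocks on $I_1\cup I_2$, on $\{3\}$, and in the corner. It depends only on the entries of $X$ in these blocks.

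### Step 2: The restricted constants

As $\epsilon\to0$, the form $q$ tends to
$$q_0(D)=\mu\omega^2+\zeta D_{33}^2+\sqrt\mu\,(u_{10}^2+v_{10}^2)\ge0 .$$
Cauchy–Schwarz and $1-\zeta\ge2\mu/(1-\mu)$ give
$$\mu\omega^2\le\tfrac{1+3\mu}2\big(D_{11}^2+D_{22}^2+(1-\zeta)D_{33}^2\big).$$
Hence $\|D\|^2-q_0(D)$ is positive definite. For small $\epsilon$, the norm $\|M\|_{\rm op}$ is therefore at most a constant smaller than $1$.

Up to a rational additive constant, $f$ is thus a strongly convex least squares objective with $\mathcal A=(I-M)^{1/2}$. If $\zeta=\zeta_{\max}$, then $\nabla f(X^*)=0$ and the problem is noiseless.

Now let $\operatorname{rank}D\le2$, and put
$$R=(D_{11}+D_{22})^2+D_{33}^2+\sum_{i,l}(u_{il}^2+v_{il}^2)+\|D^\circ\|^2 .$$
We bound the parts of (2) separately.

- For small $\epsilon$ we have $P_{il}\ge2\tau$, and the first line is at least $\tau R$.
- Lemma 2, applied to the submatrix on $\{1,2,(i,l)\}$, gives $2|D_{ii}h_{il}|\le R$.
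- The last two terms sum to at least $-\frac\theta2\|\Lambda D\|^2\ge-\theta R$.

Thus $q(D)\ge(\tau-O(\theta))R\ge0$. Since $q(E_{11}-E_{22})=0$, we have exactly $L_1=1$. IHT at the critical stepsize is therefore $X^{k+1}\in H_1(Z(X^k))$.

Let $V$ be the submatrix of $D$ on $\{1,2,3\}$. Its nuclear norm is at most $\sqrt2\|V\|$, so $\omega^2\le2\|V\|^2$. It follows that
$$\beta_1\ge1-\max\{2\mu+\zeta,\sqrt\mu\}-o(1).$$
Small $\mu$ and $\zeta$ bring this bound arbitrarily close to $1$. Taking $\zeta=\zeta_{\max}$ and $\mu$ near $1/3$ brings it arbitrarily close to $1/3$. This proves part c).

### Step 3: The global minimizer

For $X\in C_1$, put $x=X_{11}+X_{22}$ and $y=X_{33}$, and let $V$ be the submatrix of $X$ on $\{1,2,3\}$. Since $V$ has rank at most one, $|x|+|y|\le\|V\|$. Hence
$$
(1-\mu)x+(1+\mu)y\le(1+\mu)\|V\|-2\mu(\|V\|-y),
$$
$$
\mu(x-y)^2+\zeta y^2\le(\mu+\zeta)\|V\|^2 .
$$
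Let $f_0$ be (3) with $q_0$ in place of $q$. These inequalities give
$$
f_0(X)-f_0(X^*)\ge\tfrac{1-\mu-\zeta}2(\|V\|-y^*)^2+2\mu(\|V\|-y)+\tfrac{1-\sqrt\mu}2(\|X\|^2-\|V\|^2).
$$
The right side is at least a positive constant times
$$\|X-X^*\|^2=(\|V\|-y^*)^2+2y^*(\|V\|-y)+(\|X\|^2-\|V\|^2).$$
Since $|f(X)-f_0(X)|\le o(1)\|X-X^*\|^2$, the point $X^*$ is the unique minimizer of $f$ on $C_1$.

### Step 4: The HT-stable points

Let $X\in H_1(Z)$ with $Z=Z(X)$, and keep the notation $x,y$. Put $\lambda=\|Z\|_{\rm op}=\|X\|$. The inequalities
$$\lambda\le\|B\|+\|M\|_{\rm op}\lambda,\qquad \lambda\ge Z_{33}\ge1+\mu-(\mu+\zeta)\lambda-O(\theta)$$
give $\frac12\le\lambda\le O(1)$. Write $X=\lambda\phi\psi^\top$ with unit vectors satisfying $Z\psi=\lambda\phi$ and $Z^\top\phi=\lambda\psi$. The corner of $Z$ is $O(\theta)$, so $\phi$ and $\psi$ vanish at the extra indices.

Let $\hat\phi,\hat\psi$ be their parts on the indices $(i,l)$. Apart from the diagonal terms $\theta c_{il}X_{ii}$, the rows of $Z$ with these indices are obtained from the corresponding rows of $X$ by a linear map of norm $\sqrt\mu+o(1)$. Therefore
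$$\lambda\|\hat\phi\|\le(\sqrt\mu+o(1))\lambda\|\hat\phi\|+O(\theta)\|\hat\psi\|.$$
The same inequality holds with $\phi$ and $\psi$ exchanged. Hence $\hat\phi=\hat\psi=0$.

So $X$ is supported on $\{1,2,3\}$, where $Z$ has the blocks
$$
Y=\begin{pmatrix}z&\tau X_{12}\\ \tau X_{21}&z\end{pmatrix},\qquad Z_{33}=1+\mu-\mu(x-y)+\zeta y,
$$
with $z=1-\mu+\mu(x-y)$. If $\phi$ and $\psi$ vanish on $\{1,2\}$, then $y=Z_{33}$ and $X=X^*$.

Otherwise $\|Y\|_{\rm op}=\lambda$, so $|z|\ge\frac12-O(\tau)$. Let $A$ be the submatrix of $X$ on $\{1,2\}$. The singular vector equations show that $YA^\top$ and $A^\top Y$ are symmetric. Adding and subtracting these two conditions gives
$$(2z-\tau x)(X_{21}-X_{12})=0,\qquad (X_{11}-X_{22})(X_{12}+X_{21})=0 .$$
By the first equation, $Y$ is symmetric. Since $|x|+|y|\le\lambda$, the eigenvalues of $Y$ and the number $Z_{33}$ all exceed $-\lambda$. Thus $\phi=\psi$ on $\{1,2,3\}$, and $\lambda=x+y$. By the second equation, $(\phi_1,\phi_2)$ is parallel to $(1,0)$, $(0,1)$ or $(1,\pm1)$.

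The eigenvector equation for $Y$ now reads
$$(1-\mu-\tau')x+(1+\mu)y=1-\mu,\qquad\tau'\in\{0,\tau/2\}.$$
In addition, either $y=0$, or $Z_{33}=\lambda$, which means
$$(1+\mu)x+(1-\mu-\zeta)y=1+\mu.$$
Each resulting linear system is nonsingular. There are thus finitely many possibilities for $(x,y)$, and hence for $X$. This proves part a).

### Step 5: One iteration near $E_{ii}$

For $p\in\mathbb R^{d+1}$, placed on the indices $(i,l)$, define
$$T_i(t,p)=t\,(e_i+p)(e_i+p)^\top,\qquad r=|t-1|+\|p\| .$$
Assume $r<r_0$. By (2), the matrix $Z(T_i(t,p))$ has four diagonal blocks. The corner is $O(\theta)$, and
$$Z_{33}=1-\mu(t-1).$$
The blocks on $I_i$ and $I_{3-i}$ are, respectively,
$$
\begin{pmatrix}1+\mu(t-1)+\theta t\sum_lc_{il}p_l^2& t\,(P_{il}p_l)_l^\top\\ t\,(P_{il}p_l)_l&\theta t\operatorname{diag}(c_{il})_l+\tau t\,pp^\top\end{pmatrix},
\qquad
\begin{pmatrix}1+\mu(t-1)&\tau t\,p^\top\\ \tau t\,p&0\end{pmatrix}.
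$$
Call these the *staying* and *switching* blocks, with operator norms $\lambda_{\rm st}$ and $\lambda_{\rm sw}$.

At $r=0$ each is diagonal, with first entry $1$ and other entries $O(\theta)$. For small $r$, its norm is therefore a simple dominant eigenvalue $\lambda=1+O_\epsilon(r)$. The eigenvector is $(1,p^+)$ with $\|p^+\|=O_\epsilon(r)$. The truncation of the block is $T_i(t^+,p^+)$ or $T_{3-i}(t^+,p^+)$, respectively, where $t^+=\lambda/(1+\|p^+\|^2)$.

For the staying block, the eigenvector equations are
$$
(\lambda-\theta tc_{il})\,p_l^+=t\big(P_{il}+\tau\langle p,p^+\rangle\big)p_l,
$$
$$
\lambda=1+\mu(t-1)+t\sum_l\big(\theta c_{il}p_l^2+P_{il}p_lp_l^+\big).
$$
Put $\Gamma_{il}=\theta c_{il}+P_{il}\rho_{il}=\rho_{il}^2+\theta c_{il}(1-\rho_{il}^2)$. We obtain
$$
\begin{aligned}
p_l^+&=\rho_{il}\,p_l\,\big(1+O_\epsilon(r)\big),\\
\lambda_{\rm st}&=1+\mu(t-1)+\sum_l\Gamma_{il}p_l^2+O_\epsilon(r\|p\|^2),\\
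t^+-1&=\mu(t-1)+\sum_l(\Gamma_{il}-\rho_{il}^2)p_l^2+O_\epsilon(r\|p\|^2).
\end{aligned}\tag{4}
$$
For the switching block, (4) holds with $\lambda_{\rm sw},\tau,\tau^2$ in place of $\lambda_{\rm st},\rho_{il},\Gamma_{il}$. In both cases $r^+\le\frac23r$. The error in each $p_l^+$ is relative, however small that coordinate is.

### Step 6: Following the walk

Say that $p$ *encodes $n$ within $\eta$* if, for some $\alpha>0$,
$$p_l=\alpha\,\rho_{1l}^{n_1}\rho_{2l}^{n_2}\exp(\eta_l),\qquad|\eta_l|<\eta\qquad(0\le l\le d).$$
Call $T_1(t,p)$ a *start for $N$* if $r<r_0$, $t-1>\|p\|$, and $p$ encodes $(N,KN)$ within $\epsilon/2$.

From a start, define a *reference sequence*: truncate the switching block when the walk switches, and the staying block otherwise. The values of $r$ along it sum to at most $3r_0$. By (4) and the choice of $r_0$, every term encodes the current counters within $\epsilon$. The factor $\tau$ from a switch is absorbed into $\alpha$.

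Write $p'=(p_1,\dots,p_d)$. Up to the factors $\exp(\eta_l)$, this vector equals $\alpha\epsilon^{4(n_1+n_2)}\xi$. Since $\|\xi\|\ge1$ and $\rho_{10}<1$,
$$
p_0\le2\epsilon^{\,n_2-4n_1}\|p'\|\le2\epsilon^4\|p'\|\qquad\text{whenever }n_2\ge8n_1 . \tag{5}
$$

*Comparison of the staying and switching blocks.* By (4),
$$
\lambda_{\rm st}-\lambda_{\rm sw}=(\Gamma_{i0}-\tau^2)p_0^2+\sum_{l\ge1}\big(\theta c_{il}+O(\epsilon^8)\big)p_l^2+O_\epsilon(r\|p\|^2),
$$
and $0<\Gamma_{i0}-\tau^2<1$. Lemma 1 gives two cases.

- At a nonswitching configuration, the sum over $l\ge1$ is at least $\frac\theta2\|p'\|^2$.
- At a switching configuration, it is at most $-\frac\theta2\|p'\|^2$. Here $n_2\ge8n_1$, so (5) gives $p_0^2\le4\epsilon^8\|p'\|^2$.

In each case the main terms together have modulus at least $c_\epsilon\|p\|^2$ for some $c_\epsilon>0$. They dominate the remainder when $r_0$ is small. So along the whole reference sequence, the block prescribed by the walk has strictly the larger norm of the two.

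*Comparison with $Z_{33}$.* Let $k_1\le\infty$ be the first index at which $\|p'\|<\epsilon p_0$. Before $k_1$ we have $\|p\|^2=O_\epsilon(r\|p'\|)$. If also $t-1\ge\|p'\|$, then (4) gives
$$t^+-1\ge(\mu-O_\epsilon(r))\|p'\|\ge\tfrac\mu2\|p'\|\ge\|(p^+)'\|,$$
because $\|(p^+)'\|=O(\epsilon^4)\|p'\|$. By induction, $t>1$ up to index $k_1$, and so $Z_{33}<1<\lambda_{\rm sw}$. Thus IHT agrees with the reference sequence up to index $k_1$ and has no ties.

Suppose the program does not halt. Lemma 1 and (5) give $k_1=\infty$. Since $r\to0$ and the walk switches infinitely often, the accumulation points are exactly $E_{11}$ and $E_{22}$. Every iterate has $X_{33}=0$, so its distance from $X^*$ is at least $y^*>1$.

### Step 7: Reaching the minimizer after halting

First let $X=yE_{33}$ with $y>0$. The only possibly nonzero entries of $Z(X)$ are
$$Z_{11}=Z_{22}=1-\mu-\mu y,\qquad Z_{33}=1+\mu+(\mu+\zeta)y,$$
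and one corner entry $\theta(y^*-y)$. The block $\{3\}$ is selected. Since $\mu+\zeta<1$, IHT converges from $X$ to $X^*$. It therefore suffices to reach a positive multiple of $E_{33}$.

Suppose the program halts. Each staying step in mode 1 multiplies $\|p'\|/p_0$ by $O(\epsilon^4)$, so $k_1<\infty$. At index $k_1$, inequality (5) forces $n_2<8n_1$. From then on the walk stays in mode 1, and $\|p'\|<\epsilon p_0$ along the reference sequence.

On this part of the reference sequence, put $\Delta=\lambda_{\rm st}-Z_{33}$. By (4),
$$\Delta=2\mu(t-1)+\sum_l\Gamma_{1l}p_l^2+O_\epsilon(r\|p\|^2),$$
and hence
$$
\Delta^+-\mu\Delta=\sum_l\big[2\mu\theta c_{1l}(1-\rho_{1l}^2)+\Gamma_{1l}(\rho_{1l}^2-\mu)\big]p_l^2+O_\epsilon(r\|p\|^2).
$$
The bracket for $l=0$ is at most $-\mu\theta$, because $c_{10}=-1$, $\mu<1/3$ and $0<\rho_{10}^2-\mu<\epsilon^8$. The other brackets are $O(\theta)$ and contribute $O(\theta\epsilon^2)p_0^2$. Consequently, for small $r_0$,
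$$
\Delta^+\le\mu\Delta-\tfrac12\mu\theta p_0^2,\qquad (p_0^+)^2\ge\mu p_0^2 . \tag{6}
$$
So $\mu^{-k}\Delta_k$ decreases at each step by at least a fixed positive amount. Let $k_2\ge k_1$ be the first index with $\Delta_{k_2}\le0$. IHT agrees with the reference sequence up to index $k_2$, and (6) gives $\Delta_{k_2+1}<0$.

If $\Delta_{k_2}<0$, the next iterate is a positive multiple of $E_{33}$.

If $\Delta_{k_2}=0$, the next iterate is $X=\lambda_{\rm st}\phi\phi^\top$, where $\phi$ is any unit vector in the span of $e_3$ and the dominant eigenvector of the staying block. The affine map $Z(\cdot)$ ignores the cross terms. Thus $Z(X)$ is a convex combination of its values at $\lambda_{\rm st}E_{33}$ and at the reference term with index $k_2+1$. In both matrices, the $(3,3)$ entry strictly exceeds the operator norm of the rest. The same holds for their convex combination, so the following iterate is a positive multiple of $E_{33}$.

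### Step 8: An open set of initial points

Let $[w]\in C_1$ be the matrix with corner $w$ and all other entries zero. Then
$$Z([w])=B+\theta\Lambda^*w+[2\theta w],$$
where
$$\Lambda^*(w_0,p)=w_0(E_{11}+E_{22}-E_{33})+e_1p^\top+pe_1^\top$$
and $p$ is placed on the indices $(1,l)$. In particular, $\|\Lambda^*w\|_{\rm op}\le\sqrt2\|w\|$.

Let $\mathcal W_N$ be the set of vectors $w=(\mu+\chi,p)$ such that $p$ encodes $(N,KN)$ within $\epsilon/2$ and $2\|p\|<\chi<r_0/2$. This set is open. A rational point $w_N\in\mathcal W_N$ can be computed from $N$ by taking $\chi=r_0/4$, all $\eta_l=0$, and a small rational $\alpha$.

For $w\in\mathcal W_N$, the blocks of $Z([w/\theta])$ are
$$
\begin{pmatrix}1+\chi&p^\top\\p&0\end{pmatrix},\qquad\begin{pmatrix}1+\chi&0\\0&0\end{pmatrix},\qquad1-\chi,
$$
and a corner of norm at most $2\mu+2r_0+\theta y^*<1$. The first block has a simple dominant eigenvalue $\lambda=1+\chi+\|p\|^2/\lambda>1+\chi$, so it is selected. The next iterate is $T_1(t,p/\lambda)$ with $t=1+\chi+O(\|p\|^2)$. This is a start for $N$.

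Finally, let $X_N=[\bar w]$, where
$$2\theta\bar w+(\theta y^*,0,\dots,0)=w_N/\theta.$$
The corner of $Z(X_N)$ is $w_N/\theta$. Since $\|w_N\|\ge\mu$, the rest of $Z(X_N)$ has operator norm at most
$$\frac{\|w_N\|}{\sqrt2\,\theta}+O(1)<\frac{\|w_N\|}\theta .$$
The corner is a diagonal block of $Z(X)$ for every $X$. By continuity, every $X^0$ near $X_N$ therefore has a unique next iterate $[w/\theta]$ with $w\in\mathcal W_N$. The iterate after that is a start for $N$, and Steps 6 and 7 apply.

We shrink the neighborhood so that $|X^0_{33}|<y^*-1$. The first two iterates are then also at distance greater than $1$ from $X^*$. This proves part b) and completes the proof of Theorem 3. ∎

**Proof of Corollary 1.** The objective is a strongly convex quadratic and $C_1$ is closed and semialgebraic. We use Theorem 2.9 of Attouch et al. (2013). For a proper lower semicontinuous semialgebraic function $F$ that is continuous on its domain, it gives convergence of every bounded sequence satisfying, for some $c,c'>0$,
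$$
F(X^k)-F(X^{k+1})\ge c\|X^{k+1}-X^k\|^2,\qquad \operatorname{dist}\big(0,\partial F(X^{k+1})\big)\le c'\|X^{k+1}-X^k\|.
$$
Let $F$ be $f$ plus the indicator function of $C_1$. Boundedness and the first inequality follow from the proof of Theorem 1, since $\gamma<1/L_1$. The second holds because $\nabla f$ is Lipschitz and optimality of the projection gives
$$\gamma^{-1}(X^k-X^{k+1})+\nabla f(X^{k+1})-\nabla f(X^k)\in\partial F(X^{k+1}).\qquad∎$$

**Proof of Corollary 2.** Apply Theorem 3 to a program with an undecidable halting set. The computable map $N\mapsto X_N$ proves part a).

On a halting input, Steps 6–8 show that the sequence from $X_N$ has $X^k_{33}=0$ until the walk has made all its switches. The number of iterations needed to come within distance $1$ of $X^*$ is therefore at least the number of program steps. A computable bound on it would decide halting, which proves part b). ∎
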